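# Approximation Thresholds under ETH for Rank-Dependent Sharpe Ratios in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reward-risk ratio has no unit, so the natural guarantee for optimizing it is a multiplicative factor. We determine the best factor attainable in polynomial time for a large family of ratios in finite Markov decision processes (MDPs), in both the ergodic average and the discounted settings. The numerator is the mean steady-state reward. The denominator is a deviation or downside risk of integer order $q$ whose tail probabilities are reweighted by concave distortions. The family contains the Sharpe and Sortino ratios and the ratios built on CVaR, Gini, Wang and power distortions.

For a distortion $h$, put $\gamma(\tau)=1-uh'(u)/h(u)$ at $u=e^{-\tau}$. We assume that $h$ is efficiently computable and that the limits $\theta=\lim_{\tau\to\infty}\gamma(\tau)<1$ and $\beta=\lim_{\tau\to\infty}\gamma(\tau)\ln\tau\in[0,\infty]$ exist, taking the larger values when two tails are weighted. Whenever the optimal ratio is positive and finite, polynomially many standard MDPs yield the factor $e^{\beta/q}+\varepsilon$ for any fixed $\varepsilon>0$. They also yield $O(n^{\theta/q+\varepsilon})$, where $n$ is the number of distinct reward values. Under the Exponential Time Hypothesis (ETH), with data written in binary, no polynomial-time algorithm improves the constant $e^{\beta/q}$ or the exponent $\theta/q$. Within this family, therefore, reduction to standard MDPs is as accurate as any efficient method.

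## 1. Introduction

Performance under risk is often summarized by a ratio $\eta/\rho$ of expected excess reward to a measure of risk. Sharpe (1966) takes $\rho$ to be the standard deviation. The Sortino ratio (Sortino and Price 1994) and the Omega ratio (Keating and Shadwick 2002) count only shortfalls. Other denominators give extra weight to unlikely outcomes. Examples are the CVaR deviation (Rockafellar et al. 2006), the Gini deviation (Shalit and Yitzhaki 1984), and the right-tail deviation and normal transform of Wang (1998, 2000). These measures are *rank-dependent*: the weight of an outcome depends on its position in the distribution.

In MDPs, ratios have mostly been studied one at a time. Sobel (1985) and Huang and Kallenberg (1994) treat the Sharpe ratio by mathematical programming. Ma, Liu and Xia (2025) give a dynamic programming (DP) method. They remove the fraction with the transform of Dinkelbach (1967), and they remove the variance with the pseudo mean of Xia (2016) and Xia and Ma (2023). Their algorithm is exact, but its proven bound on the number of standard MDPs is exponential in the number of states. Xia (2026) develops a related method for the Omega ratio. Ma et al. close by suggesting that their approach may extend to other fractional objectives. This paper asks how far it extends, and whether another approach could go further.

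Rank-dependent objectives in MDPs have been considered without the ratio. Bäuerle and Glauner (2021) minimize spectral risk through an outer optimization over functions. Brihaye et al. (2025) approximate cumulative prospect values in time exponential in the number of outcomes. Mirzanejad et al. (2026) obtain error bounds proportional to the range of the return. Additive bounds of this kind say little about a ratio whose denominator is small. On the negative side, Mannor and Tsitsiklis (2011) and Baier et al. (2024) prove hardness for deviations of accumulated rewards, a different model from the steady-state one used here.

Grid search is a known route to approximation schemes for objectives that depend on a fixed number of linear forms (Goyal and Ravi 2013). We claim no novelty for such cases, which include the Sharpe ratio itself. The difficulty here is that a rank-dependent risk can depend nonlinearly on every tail probability.

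Our contributions are two-fold. Both concern efficiently computable concave distortions for which the tail indices $\theta<1$ and $\beta$ exist, and instances with a positive finite optimum.

- **An algorithm for the whole family.** For each fixed $\varepsilon>0$, we attain the factors $e^{\beta/q}+\varepsilon$ and $O(n^{\theta/q+\varepsilon})$ by solving polynomially many standard MDPs. This is an approximation scheme when $\beta=0$, as for the Gini and Wang-transform ratios.
- **Matching lower bounds.** Under ETH, no polynomial-time algorithm attains a constant below $e^{\beta/q}$ or a factor $n^{\theta/q-\varepsilon}$. This holds for every fixed rational discount factor, and for average MDPs with positive transition probabilities. The hard instances use binary-coded rewards of very different magnitudes.

To our knowledge, these thresholds were not known for any denominator with $\beta>0$. They place the Sharpe ratio on a boundary. If each tail probability $u$ in the variance is replaced by $u^{1-\theta}$, with any rational $\theta\in(0,1)$, then under ETH the best factor jumps from $1+\varepsilon$ to $n^{\theta/2\pm\varepsilon}$.

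Several ideas are borrowed. Guessing a coarse profile of the optimal solution is common in ordered optimization (Chakrabarty and Swamy 2019). Our tail estimate is a quantitative relative of the comparison of Lorentz and Orlicz spaces by Lorentz (1961). The lower bound uses fingerprints as in Karthik et al. (2019), and follows Zuckerman (1996) in using pseudorandom objects to enlarge a hardness gap.

Section 2 formulates the problem. Section 3 proves the upper and lower bounds. Section 4 evaluates the thresholds for specific ratios, and Section 5 concludes.

## 2. Problem formulations

### 2.1 Markov decision processes

An MDP has a finite state space $\mathcal S$, finite action sets $\mathcal A(s)$, excess rewards $r(s,a)$ and transition probabilities $p(s'\mid s,a)$. All data are rational and written in binary, with total length $L$. Let $\mathcal R$ be the set of reward values and $n=|\mathcal R|$. Let $\mathcal D$ be the set of stationary deterministic policies, and $P^d$ the transition matrix of $d\in\mathcal D$. We use the two settings of Ma et al. (2025).

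- In the *average setting*, every $P^d$ is irreducible and aperiodic, and $\pi^d$ is its stationary distribution.
- In the *discounted setting*, with discount factor $\alpha\in(0,1)$ and initial distribution $\mu$, we put $\pi^d=(1-\alpha)\mu(I-\alpha P^d)^{-1}$.

In both, the steady-state reward is $Q^d=r(S,d(S))$ with $S\sim\pi^d$, and its mean is $\eta^d$.

For a rational function $f$ on $\mathcal R$, maximizing $\mathbb E f(Q^d)$ is a *standard MDP* with rewards $f(r(s,a))$. It can be solved by DP, and in polynomial time by linear programming (Puterman 1994, Chapters 6 and 8). By Cramer's rule, $\eta^d$ and the entries of $\pi^d$ have $L^{O(1)}$ bits.

### 2.2 Rank-dependent ratio optimization

A *distortion* is a continuous, concave, nondecreasing function $h:[0,1]\to[0,1]$ with $h(0)=0<h(1)$. For a nonnegative random variable $Z$ with finitely many values, define
$$I_h(Z)=\int_0^\infty h\big(\mathbb P(Z>t)\big)\,dt .$$

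Fix a positive integer $q$. A *deviation* is specified by two distortions $h_+$ and $h_-$:
$$\zeta^d=\min_{y\in\mathbb R}G^d(y),\qquad G^d(y)=I_{h_+}\big((Q^d-y)_+^q\big)+I_{h_-}\big((y-Q^d)_+^q\big).$$
When $h_\pm(u)=u$ and $q=2$, this is the variance and $y$ is the pseudo mean. A *downside risk* fixes $y=0$ and drops the first term, so $\zeta^d=I_{h_-}((-Q^d)_+^q)$.

In either case put $\rho^d=(\zeta^d)^{1/q}$ and $\mathcal D^+=\{d\in\mathcal D:\eta^d>0\}$. The problem is
$$\text{(P):}\qquad \psi^*=\max_{d\in\mathcal D^+}\psi^d,\qquad \psi^d=\frac{\eta^d}{\rho^d}.$$
The order and the distortions are fixed, and the MDP is the input. An algorithm has *factor* $C$ if it always returns $d\in\mathcal D^+$ with $\psi^d\ge\psi^*/C$.

**Assumption 1.** The set $\mathcal D^+$ is nonempty, and $\rho^d>0$ for every $d\in\mathcal D^+$.

**Remark 1 (Deterministic policies suffice).** The risk $\rho$ is concave in the reward law. Hence $\eta-\psi^*\rho$ is convex in that law, and it is nonpositive on $\mathcal D$. The law under a randomized or history-dependent policy is a mixture of the laws of the $Q^d$ (Puterman 1994), so no such policy exceeds $\psi^*$.

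For a distortion $h$ with right derivative $h'$, write
$$\ell(u)=\frac{h(u)}{u},\qquad \gamma_h(\tau)=1-\frac{uh'(u)}{h(u)}\bigg|_{u=e^{-\tau}}\in[0,1].$$
The function $\ell$ is nonincreasing. Differentiating $\ln\ell(e^{-\tau})$ gives
$$\frac{\ell(u/K)}{\ell(u)}=\exp\int_\tau^{\tau+\ln K}\gamma_h(\tau')\,d\tau',\qquad u=e^{-\tau},\ K\ge1. \tag{1}$$

**Assumption 2.** Each distortion $h$ in use can be evaluated at a rational point to error $2^{-k}$, in time polynomial in $k$ and the length of the point. Moreover, the limits
$$\theta_h=\lim_{\tau\to\infty}\gamma_h(\tau)<1,\qquad \beta_h=\lim_{\tau\to\infty}\gamma_h(\tau)\ln\tau\in[0,\infty]$$
exist.

Let $\theta$ and $\beta$ be the largest values of $\theta_h$ and $\beta_h$ among the distortions in use. By (1), $h(u)=O(u^a)$ for every $a<1-\theta$. Fix a rational $c_0>0$ with $c_0\le h(1)$ for these distortions. Implied constants may depend on $q$ and the distortions, and $C_\varepsilon$ denotes a constant that may also depend on $\varepsilon$.

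**Lemma 1 (Elementary bounds).**

(a) For $u\in(0,1]$ and $v\in[0,1]$, we have $c_0v\le h(v)\le\ell(u)(u+v)$. If $v\le u$, then $h(v)\ge\ell(u)v$. Also, $h$ is subadditive.

(b) The functional $I_h$ is monotone, $I_h(Z)\ge c_0\mathbb EZ$, and $I_h(aZ+b)=aI_h(Z)+bh(1)$ for $a,b\ge0$.

(c) If $Z$ takes values in $\{0=z_0<z_1<\dots<z_k\}$, then $I_h(Z)\ge z_jh(\mathbb P(Z\ge z_j))$ for every $j$, and
$$\sum_{j\ge1}(z_j-z_{j-1})\,h(\mathbb P(Z=z_j))\le I_h(Z)\le\sum_{j\ge1}z_j\,h(\mathbb P(Z=z_j)).$$

*Proof of Lemma 1.* Part (a) holds because $h$ is nondecreasing and $\ell$ is nonincreasing. Part (b) follows from the definition and (a). For (c), write $I_h(Z)=\sum_j(z_j-z_{j-1})h(\mathbb P(Z\ge z_j))$. Monotonicity gives the lower bounds and subadditivity gives the upper bound. ∎

## 3. Rank-dependent ratio dynamic programming

Two obstacles separate (P) from a standard MDP.

1. *The distortion.* The risk is not an expectation. We bound it from above by the expectation of a reshaped reward. Moderate outcomes are handled by enumeration, and one fixed choice handles all extreme outcomes.
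2. *The fraction.* We remove the root by a tangent line and the quotient by Dinkelbach's transform.

Only the treatment of extreme outcomes loses more than $1+\varepsilon$, and the size of the loss can be anticipated. Events of probability about $e^{-\tau}$ or larger leave room for about $\tau$ separated scales. Spreading risk over all of them divides each probability by $\tau$. By (1), this raises $I_h$ by about $\tau^{\gamma_h(\tau)}$, which tends to $e^{\beta_h}$. Sections 3.1 and 3.2 show that no more than this is lost. Sections 3.3 and 3.4 show that, under ETH, the loss is unavoidable.

### 3.1 Linearization of the risk

Let $1/\varepsilon\ge2$ be an integer, and define
$$R=\min\Big\{e^{(1+2\varepsilon)(\beta+\varepsilon)},\ (2n/\varepsilon)^{\theta+\varepsilon}\Big\}.$$

**Theorem 1 (Linearization).** Let Assumption 2 hold, let $h$ be a distortion in use, and let $\mathcal Z$ be a set of at most $n$ nonnegative rationals. One can compute at most $C_\varepsilon$ functions $\varphi:\mathcal Z\to\mathbb Q_{>0}$ such that, for every random variable $Z$ with values in $\mathcal Z$:

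(a) every $\varphi$ satisfies $I_h(Z)\le\mathbb E\varphi(Z)$;

(b) if $I_h(Z)\le1$, some $\varphi$ satisfies $\mathbb E\varphi(Z)\le(1+\varepsilon)R\,\big(I_h(Z)+10\varepsilon\big)$.

The computation takes time $C_\varepsilon$ times a polynomial in $n$ and the length of $\mathcal Z$.

*Proof of Theorem 1.* Choose an integer $T$, depending only on $h$ and $\varepsilon$, so large that $\tau_0=\ln(c_0T/4)$ is positive and

- $\tau_0^\varepsilon\ge2$;
- $\gamma_h(\tau)\le\theta+\varepsilon$ and $\gamma_h(\tau)\ln\tau\le\beta+\varepsilon$ for all $\tau\ge\tau_0$;
- $\displaystyle\int_T^\infty\frac{dt}{t\,\ln^{1+\varepsilon}(c_0t/4)}\le\varepsilon$.

Let $\bar z=\max(\mathcal Z\cup\{T\})$ and $\bar F(t)=\mathbb P(Z>t)$. To each $t\in[0,\bar z)$ we will assign a line $f_t(v)=a_t+b_tv$, with positive rational coefficients, that lies above $h$ on $[0,1]$. The assignment will be piecewise constant in $t$. Put
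$$\varphi(z)=\int_0^{\bar z}a_t\,dt+\int_0^zb_t\,dt .$$
Then $\mathbb E\varphi(Z)=\int_0^{\bar z}f_t(\bar F(t))\,dt$, which proves (a). It remains to choose the lines.

*The range $t<T$.* At each point of $[0,1]$, some line of the required kind exceeds $h$ by less than $\varepsilon/T$. At a positive point, round up a supporting line. At zero, round up $\ell(u)(u+v)$ for small $u$. By compactness, a finite set of lines suffices for all points.

Split $[0,T)$ into cells of length $\varepsilon$, and enumerate all assignments of these lines to the cells. This is the only enumeration, so there are at most $C_\varepsilon$ functions $\varphi$.

Given $Z$, consider the assignment whose line on $[i\varepsilon,(i+1)\varepsilon)$ is within $\varepsilon/T$ of $h$ at $\bar F(i\varepsilon)$. The lines are increasing and $\bar F$ is nonincreasing. Hence
$$\int_0^Tf_t(\bar F(t))\,dt\le\varepsilon\sum_{i=0}^{T/\varepsilon-1}h(\bar F(i\varepsilon))+\varepsilon\le\int_0^Th(\bar F(t))\,dt+2\varepsilon. \tag{2}$$

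*The range $t\ge T$.* Put $z_0=T$, and let $z_1<\dots<z_k$ be the elements of $\mathcal Z$ above $T$. For each $i\ge1$, find a power of two $u_i<1$ with
$$1/z_i<h(u_i)\le4/z_i .$$
Such a number exists because $h(1)>4/z_i$ and halving the argument at most halves $h$. It is found in $O(\log z_i)$ evaluations because $\theta<1$. By Lemma 1(a),
$$\tau_i:=\ln(1/u_i)\ge\ln(c_0z_i/4)\ge\tau_0 .$$

Take an integer $K_i$ between $\min\{n/\varepsilon,\tau_i^{1+\varepsilon}\}$ and twice that number. Then $K_i\le2n/\varepsilon$ and $\ln K_i\le(1+2\varepsilon)\ln\tau_i$. On $[\tau_i,\infty)$ we have $\gamma_h\le\min\{\theta+\varepsilon,(\beta+\varepsilon)/\ln\tau_i\}$. So (1) gives
$$\ell(u_i/K_i)\le R\,\ell(u_i). \tag{3}$$

On $[z_{i-1},z_i)$ use the line $f_t(v)=b_i(u_i/K_i+v)$, where $b_i$ is a rational between $\ell(u_i/K_i)$ and $(1+\varepsilon)\ell(u_i/K_i)$. It lies above $h$ by Lemma 1(a).

Suppose that $I_h(Z)\le1$. On this interval, $\bar F(t)=\mathbb P(Z\ge z_i)$. Lemma 1(c) gives $h(\bar F(t))\le1/z_i<h(u_i)$, so $\bar F(t)<u_i$. By (3) and Lemma 1(a),
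$$f_t(\bar F(t))\le(1+\varepsilon)R\Big(\frac{h(u_i)}{K_i}+h(\bar F(t))\Big). \tag{4}$$

The first terms in (4) have a small total. Since $k\le n$ and $1/K_i\le\varepsilon/n+\tau_i^{-1-\varepsilon}$,
$$\sum_{i=1}^k(z_i-z_{i-1})\frac{h(u_i)}{K_i}\le4\sum_{i=1}^k\frac{z_i-z_{i-1}}{z_i}\Big(\frac\varepsilon n+\frac1{\ln^{1+\varepsilon}(c_0z_i/4)}\Big)\le8\varepsilon .$$
The last step compares the second part of the sum with the integral in the choice of $T$. Integrating (4) and adding (2) proves (b). ∎

### 3.2 Reduction to standard MDPs

For $d\in\mathcal D^+$, both $\rho^d$ and $\psi^d$ lie between $2^{-L^{O(1)}}$ and $2^{L^{O(1)}}$. This follows from Assumption 1, Lemma 1(b) and the bit bounds in Section 2.1. We therefore search over a grid
$$\mathbb G=\{(1+\varepsilon)^j:|j|\le J\},$$
where $J=C_\varepsilon L^{O(1)}$ is large enough to contain every value selected in the proof below.

> **Algorithm 1: Rank-dependent ratio dynamic programming**
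>
> 1. For each risk scale $\sigma\in\mathbb G$, put $\hat\sigma=(1+2\varepsilon)\sigma$ and
> $$\mathbb Y=\{r+k\varepsilon\sigma:\ r\in\mathcal R,\ k\in\mathbb Z,\ |k|\le\lceil1/(c_0\varepsilon)\rceil\}.$$
> For a downside risk, put $\mathbb Y=\{0\}$.
> 2. For each pseudo mean $y\in\mathbb Y$, put $z_+(r)=(r-y)_+^q/\hat\sigma^q$ and $z_-(r)=(y-r)_+^q/\hat\sigma^q$. Apply Theorem 1 to $h_\pm$ and $z_\pm(\mathcal R)$ to obtain families $\Phi_\pm$. For a downside risk, put $\Phi_+=\{0\}$.
> 3. For each $\varphi_\pm\in\Phi_\pm$ and $w,\kappa\in\mathbb G$, define
> $$c(r)=\hat\sigma w\Big(1-\frac1q+\frac{\varphi_+(z_+(r))+\varphi_-(z_-(r))}{qw^q}\Big).$$
> Solve the standard MDP with rewards $r-\kappa c(r)$. If its value is nonnegative, record $\kappa$ and an optimal policy.
> 4. Return a policy recorded with the largest $\kappa$.

**Theorem 2 (Approximation by standard MDPs).** Let Assumptions 1 and 2 hold. For every $\varepsilon>0$, Algorithm 1 with a suitable accuracy parameter has factor
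$$\min\big\{e^{\beta/q}+\varepsilon,\ C_\varepsilon\,n^{\theta/q+\varepsilon}\big\}$$
in both settings. Its running time is $C_\varepsilon L^{O(1)}$, with an exponent independent of $\varepsilon$.

*Proof of Theorem 2.* The running time follows from Theorem 1 and the size of the grid.

We first show that every record is valid. For $x\ge0$, concavity gives $x^{1/q}\le w\big(1-1/q+x/(qw^q)\big)$. Together with Theorem 1(a), this yields $\rho^d\le\mathbb Ec(Q^d)$ for every $d$ and every choice in Steps 1–3. A recorded policy satisfies $\eta^d\ge\kappa\,\mathbb Ec(Q^d)>0$. It therefore lies in $\mathcal D^+$ and has $\psi^d\ge\kappa$.

We next show that a large $\kappa$ is recorded. Let $d^*$ be optimal, and write $Q^*,\eta^*,\rho^*$ for its reward, mean and risk. Select $\sigma\in\mathbb G$ with $\rho^*\le\sigma\le(1+\varepsilon)\rho^*$.

For a deviation, let $y^*$ minimize $G^{d^*}$. Lemma 1(b) gives $c_0\mathbb E|Q^*-y^*|^q\le\sigma^q$, so some reward value lies within $\sigma/c_0$ of $y^*$. Hence some $y\in\mathbb Y$ has $|y-y^*|\le\varepsilon\sigma$. For $a\ge0$, convexity gives
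$$(a+\varepsilon\sigma)^q\le(1+\varepsilon)^{q-1}(a^q+\varepsilon\sigma^q).$$
Applying this to both tails and using Lemma 1(b), we obtain
$$G^{d^*}(y)\le(1+\varepsilon)^{q-1}(1+2\varepsilon)\sigma^q\le\hat\sigma^q .$$
For a downside risk, $\zeta^{d^*}\le\hat\sigma^q$ holds directly.

Thus the terms $I_{h_\pm}(z_\pm(Q^*))$ in use sum to at most one. By Theorem 1(b), some pair $\varphi_\pm$ satisfies
$$\mathbb E\big[\varphi_+(z_+(Q^*))+\varphi_-(z_-(Q^*))\big]\le R':=(1+\varepsilon)(1+20\varepsilon)R .$$
Select $w\in\mathbb G$ with $R'\le w^q\le(1+\varepsilon)^qR'$. Then $\mathbb Ec(Q^*)\le\hat\sigma w$. Consequently, every grid point $\kappa\le\eta^*/(\hat\sigma w)$ is recorded, and the returned policy has
$$\psi^d\ge\frac{\eta^*}{(1+\varepsilon)\hat\sigma w}\ge\frac{\psi^*}{(1+O(\varepsilon))R^{1/q}} .$$
Taking the accuracy parameter small enough gives the stated factor. ∎

### 3.3 Concentrated and uniform outcomes

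The lower bound begins with a problem that involves no rewards. In a *two-stage process with $N$ exits*, the controller starts in a random first-stage state and chooses an action. It moves to a random second-stage state and chooses again. It then reaches a random exit in $\{1,\dots,N\}$.

Let $x^d$ be the exit distribution under a deterministic policy $d$. We call $d$ *spread* if
$$\sum_{j=1}^N\min\{x_j^d,1/N\}\ge1-2\delta .$$
This says that $x^d$ is within total variation distance $2\delta$ of uniform.

We use one hypothesis and two published theorems.

- **ETH** (in the clause form of Impagliazzo et al. 2001). Satisfiability of 3-CNF formulas with $m_0$ clauses cannot be decided in time $2^{o(m_0)}$.
- **Short PCPs** (Dinur 2007). For some $\varepsilon_0>0$, there is a polynomial-time map from 3-CNF formulas with $m_0$ clauses to 3-CNF formulas with $m\le m_0(\log m_0)^{O(1)}$ clauses. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least $\varepsilon_0m$ output clauses.
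- **Extractors** (Guruswami et al. 2009). For fixed $\delta>0$ and integers $\lambda\ge2b\ge2$, there is a polynomial-time map $\mathrm{Ext}:\{0,1\}^\lambda\times\{0,1\}^\nu\to\{1,\dots,2^b\}$ with $\nu=O(\log\lambda)$ and the following property. If $W$ takes no value with probability above $2^{-2b}$, and $U$ is uniform and independent of $W$, then $\mathrm{Ext}(W,U)$ is within total variation distance $\delta$ of uniform.

**Theorem 3 (Concentrated or spread).** Fix a rational $\delta\in(0,1/4]$. Given a 3-CNF formula with $m_0$ clauses, one can in time $2^{O(m_0^{0.7})}$ either certify that it is unsatisfiable, or construct an integer $k_0$ and a two-stage process with $N$ exits such that:

(a) if the formula is satisfiable, some policy uses at most $k_0$ exits;

(b) if the formula is unsatisfiable, every policy is spread.

As $m_0\to\infty$, we have $N\to\infty$ and $\ln k_0=o(\ln N)$.

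*Proof of Theorem 3.* Apply the short PCP. By repeating the resulting formula, we may assume $m\ge m_0$. Number its variables within $1,\dots,3m$.

Divide the clauses into $k=\lceil m^{1/3}\rceil$ groups of at most $2m/k$ clauses each. Let $V_i$ be the variables of group $i$, and let $A_i$ be the assignments to $V_i$ that satisfy that group. Put $N=2^b$ with $b=\lceil\log_2^2m\rceil$. Fix a constant $g$ with $(1-\varepsilon_0/2)^g\le\delta/2$. Take a prime field $\mathbb F$ with
$$6m(2gN^2)^2/\delta\le|\mathbb F|=2^{O(\log^2m)} .$$

*Fingerprints.* For $a\in A_i$, $j\ne i$ and $\xi\in\mathbb F$, define
$$e_{ij}(a,\xi)=\sum_{v\in V_i\cap V_j}a_v\,\xi^v .$$
If $a\in A_i$ and $a'\in A_j$ disagree on a shared variable, then $e_{ij}(a,\xi)=e_{ji}(a',\xi)$ for at most $3m$ values of $\xi$.

A *table* is an array $\chi=(\chi_{ij})_{i\ne j}$ over $\mathbb F$ with $\chi_{ij}=\chi_{ji}$. An assignment $a\in A_i$ *fits* $(\xi,\chi)$ if $e_{ij}(a,\xi)=\chi_{ij}$ for every $j\ne i$. The table is *admissible* for $\xi$ if every group has an assignment that fits.

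A satisfying assignment produces an admissible table for every $\xi$. If some $\xi$ has none, we report that the formula is unsatisfiable.

*The process.*

1. The first-stage state is a uniform $\xi\in\mathbb F$. The controller chooses an admissible table $\chi$.
2. A tuple $\mathbf i\in\{1,\dots,k\}^g$ is drawn uniformly, and the second-stage state is $(\xi,\chi,\mathbf i)$. The controller chooses assignments $\mathbf a=(a^1,\dots,a^g)$, where each $a^t\in A_{i_t}$ fits $(\xi,\chi)$.
3. The pair $W=(\mathbf i,\mathbf a)$ is encoded injectively as a string of a fixed length $\lambda$, with $2b\le\lambda=O(m^{2/3})$. The exit is $\mathrm{Ext}(W,U)$ for a fresh uniform seed $U$.

There are at most $|\mathbb F|^{k^2}$ tables, and $2^{O(m^{2/3})}$ actions at each second-stage state. The construction therefore takes time $2^{O(m^{2/3}\log^2m)}\le2^{O(m_0^{0.7})}$.

*Part (a).* Let the controller follow one satisfying assignment at both stages. Then $W$ is determined by $\mathbf i$. At most $k_0=k^g2^\nu=m^{O(1)}$ exits are used, and $\ln k_0=o(\ln N)$.

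*Part (b).* Fix a policy. We claim that every set $\mathcal L$ of at most $2N^2$ possible values of $W$ has probability at most $\delta$.

List all pairs $(i,a)$ that occur as a component of an element of $\mathcal L$. There are at most $2gN^2$ of them. Call $\xi$ *good* if $e_{ij}(a,\xi)\ne e_{ji}(a',\xi)$ whenever two listed pairs $(i,a)$ and $(j,a')$, with $i\ne j$, disagree on a shared variable. By the union bound and the size of $\mathbb F$, $\xi$ is good with probability at least $1-\delta/2$.

Fix a good $\xi$ and the table chosen there. Call a group *covered* if one of its listed assignments fits, and select one such assignment for each covered group. Any two selected assignments have equal fingerprints. Since $\xi$ is good, they agree on their shared variables. They therefore extend to one assignment that satisfies all covered groups.

That assignment violates at least $\varepsilon_0m$ clauses, so at least $\varepsilon_0k/2$ groups are uncovered. The event $W\in\mathcal L$ requires all $g$ sampled groups to be covered. Its conditional probability is at most $(1-\varepsilon_0/2)^g\le\delta/2$, which proves the claim.

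Apply the claim to the values of $W$ whose probability exceeds $1/(2N^2)$. Their total probability is at most $\delta$. Conditioned on avoiding them, $W$ takes no value with probability above $N^{-2}$, so the exit is within $\delta$ of uniform. Removing the conditioning adds at most $\delta$ to the distance. ∎

### 3.4 Optimality of the approximation factor

We now attach to each exit a rare reward of its own magnitude. The probabilities and magnitudes are balanced so that concentration on a few exits lowers the risk.

**Theorem 4 (Matching lower bound).** Let Assumption 2 and ETH hold. No polynomial-time algorithm for (P), on instances satisfying Assumption 1, has

(a) a constant factor $C<e^{\beta/q}$, or

(b) a factor $O(n^{\theta/q-\varepsilon})$ with fixed $\varepsilon>0$.

This holds for each fixed rational discount factor. It also holds for average MDPs in which all transition probabilities are positive.

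*Proof of Theorem 4.* Let $h$ be a distortion with $\beta_h=\beta$ for part (a), or with $\theta_h=\theta$ for part (b). Let $1/\delta\ge4$ be an integer. Take the process from Theorem 3 and put $K=k_0/\delta$. Throughout, $N$ is sufficiently large, so that $K<N$.

*Step 1: the scales.* Since $\theta_h<1$, equation (1) provides an integer $D$ such that $h(2^{-D}u)\le(\delta/2)h(u)$ for all small $u$. Put
$$u_j=2^{-D(N+j)}\quad(1\le j\le N),\qquad \omega=2^{-3DN}.$$
Compute positive integers $b_j$ such that $z_j=b_j^q$ satisfies $1\le z_jh(u_j)\le1+\delta$. These numbers have $O(N)$ bits. With $z_0=0$, we have
$$z_{j-1}\le\delta z_j,\qquad Nz_Nh(\omega)\le N(1+\delta)(\delta/2)^N\le\delta. \tag{5}$$
Also, $z_1$ grows exponentially in $N$.

*Step 2: the MDP.* Add one ordinary absorbing state and $N$ rare absorbing states. From exit $j$, move to rare state $j$ with probability $Ku_j/\alpha^3$, and otherwise to the ordinary absorbing state.

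Every state except the rare ones pays $M=b_N/\delta$. Rare state $j$ pays

- $M+b_j$, for a deviation with $h=h_+$;
- $M-b_j$, for a deviation with $h=h_-$;
- $-b_j$, for a downside risk.

Thus $n=N+1$. The initial distribution $\mu$ is uniform on the first-stage states with probability $1-\omega$, and uniform on all states with probability $\omega$.

Starting from the first stage, absorption occurs at the fourth epoch. The epochs from then on have total normalized weight $\alpha^3$. So the occupation probability $P_j$ of rare state $j$, under a policy with exit distribution $x$, is positive and satisfies
$$(1-\omega)Ku_jx_j\le P_j\le Ku_jx_j+\omega. \tag{6}$$
In particular, $\sum_jP_j\to0$. Every policy has $(1-\delta)M\le\eta^d\le(1+\delta)M$ and positive risk, so Assumption 1 holds.

For the average setting, take $\alpha=1/2$ and replace $p(\cdot\mid s,a)$ by $\alpha p(\cdot\mid s,a)+(1-\alpha)\mu$. All transition probabilities become positive. The new stationary distribution equals the former occupation measure, so the remaining steps apply to both settings.

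*Step 3: the risk of a policy.* Let $Y$ equal $b_j$ with probability $P_j$, and zero otherwise. Define
$$\Lambda(x)=\sum_{j=1}^N\frac{h(Ku_jx_j)}{h(u_j)} .$$
Lemma 1(c), together with (5), (6), concavity and subadditivity, gives
$$(1-\delta)^2\Lambda(x)\le I_h(Y^q)\le(1+\delta)\Lambda(x)+\delta. \tag{7}$$
By Lemma 1(a), the $j$th term of $\Lambda(x)$ is at most $1+Kx_j$, and it vanishes when $x_j=0$. Hence
$$\Lambda(x)\le K+|\{j:x_j>0\}|. \tag{8}$$
In particular, $I_h(Y^q)\le3N$.

We claim that
$$(1-\delta)^qI_h(Y^q)\le\zeta^d\le I_h(Y^q). \tag{9}$$
For a downside risk, $\zeta^d=I_h(Y^q)$. For a deviation, symmetry lets us assume $h=h_+$, so that $Q^d=M+Y$. Taking $y=M$ gives the upper bound.

For the lower bound, write $y=M+\Delta$. If $\Delta<\delta b_1$, then $(Q^d-y)_+\ge(1-\delta)Y$, and the first term of $G^d(y)$ suffices. If $\Delta\ge\delta b_1$, use $\mathbb P(Y=0)\ge1/2$ and Lemma 1(b). The second term of $G^d(y)$ is then at least $c_0\delta^qz_1/2$, which exceeds $3N$. This proves (9).

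*Step 4: the gap.* A policy that uses at most $k_0=\delta K$ exits has, by (7)–(9),
$$\zeta^d\le(1+\delta)^3K. \tag{10}$$

For a spread policy, Lemma 1(a) gives
$$h(Ku_jx_j)\ge\ell(Ku_j/N)\,Ku_j\min\{x_j,1/N\}.$$
Dividing by $h(u_j)$, summing, and using (7) and (9), we obtain
$$\zeta^d\ge(1-\delta)^{q+2}(1-2\delta)\,K\,\Gamma_N,\qquad \Gamma_N=\min_j\frac{\ell(Ku_j/N)}{\ell(u_j)}. \tag{11}$$

Suppose that the formula is satisfiable. Theorem 3(a), (10), (11) and the bounds on $\eta^d$ show that every spread policy has
$$\frac{\psi^*}{\psi^d}\ge(1-O(\delta))\,\Gamma_N^{1/q}. \tag{12}$$

To evaluate $\Gamma_N$, use (1). Each ratio in its definition is the exponential of an integral of $\gamma_h$ over an interval of length $\ln(N/K)=(1-o(1))\ln N$. On all these intervals, $\tau=\Theta(N)$ and so $\ln\tau=(1+o(1))\ln N$. Therefore
$$\ln\Gamma_N\to\beta_h,\qquad \frac{\ln\Gamma_N}{\ln N}\to\theta_h .$$

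Now suppose that an algorithm as in (a) or (b) exists. For a small fixed $\delta$ and all large $N$, its factor is below the right side of (12). Run it on the constructed MDP and test whether the returned policy is spread. If the formula is satisfiable, it is not spread, by (12). If the formula is unsatisfiable, it is spread, by Theorem 3(b). This decides satisfiability in time $2^{O(m_0^{0.7})}$, contradicting ETH. ∎

Theorems 2 and 4 together give the main result.

**Corollary 1 (Approximation threshold).** Let Assumptions 1 and 2 and ETH hold. In both settings, the infimum of the constant factors attainable for (P) in polynomial time is
$$e^{\beta/q},$$
where the value $\infty$ means that no constant is attainable. In particular, every factor $1+\varepsilon$ is attainable if and only if $\beta=0$. The infimum of the exponents $a\ge0$ for which a factor $O(n^a)$ is attainable is $\theta/q$. Algorithm 1 approaches both infima.

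## 4. Examples

We first show the source of the difficulty in a small calculation. Suppose that a loss of size $2^j$ has probability $4^{-j}x_j$ for $j=1,\dots,N$. The controller influences the probability vector $x$, and all other outcomes are gains.

For the Sortino ratio, $\zeta=\sum_jx_j=1$ for every $x$. For the downside risk with $q=1$ and $h(u)=\sqrt u$, Lemma 1(c) gives
$$\tfrac12\sum_j\sqrt{x_j}\le\zeta\le\sum_j\sqrt{x_j}.$$
The risk is $1$ when $x$ is concentrated on one scale, and of order $\sqrt N$ when $x$ is uniform. Optimizing the ratio thus requires finding a policy that concentrates its losses on few scales.

Many familiar deviations have the form $\int_{\mathbb R}H(\mathbb P(Q>t))\,dt$. Here $H:[0,1]\to[0,1]$ is continuous, concave and not identically zero, with $H(0)=H(1)=0$. These belong to our family with $q=1$. Indeed, let $u^*$ maximize $H$, and put
$$h_+(u)=H(\min\{u,u^*\}),\qquad h_-(u)=H(\max\{1-u,u^*\}).$$
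Both $h_+(v)$ and $h_-(1-v)$ are at least $H(v)$, so $G(y)$ is at least the integral. Equality holds when $y$ is a $(1-u^*)$-quantile of $Q$.

Table 1 evaluates Corollary 1. All parameters are rational, and $\mathcal N$ is the standard normal distribution function.

**Table 1.** Best polynomial-time factors. The lower bounds assume ETH.

| Denominator | $q$ | Distortion | Tail index | Best factor |
|---|---|---|---|---|
| Standard deviation (Sharpe) | 2 | $h_\pm=u$ | $\beta=0$ | $1+\varepsilon$ |
| Lower partial moment (Sortino; Omega minus one) | 2; 1 | $h_-=u$ | $\beta=0$ | $1+\varepsilon$ |
| CVaR deviation, $0<a<1$ | 1 | $H=\min\{u,\frac{1-a}{a}(1-u)\}$ | $\beta=0$ | $1+\varepsilon$ |
| Gini deviation | 1 | $H=u(1-u)$ | $\beta=0$ | $1+\varepsilon$ |
| Cumulative residual entropy | 1 | $H=-u\ln u$ | $\beta=0$ | $1+\varepsilon$ |
| Wang transform, $a>0$ | 1 | $H=\mathcal N(\mathcal N^{-1}(u)+a)-u$ | $\beta=0$ | $1+\varepsilon$ |
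| Intermediate tail, $a>0$ | any | $h=u\,e^{a\tau/\ln\tau}$ for small $u=e^{-\tau}$ | $\beta=a$ | $e^{a/q}+\varepsilon$ |
| Right-tail deviation, $0<a<1$ | 1 | $H=u^a-u$ | $\theta=1-a$ | $n^{1-a\pm\varepsilon}$ |
| Lorentz deviation, $q'>q$ | any | $h_\pm=u^{q/q'}$ | $\theta=1-q/q'$ | $n^{1/q-1/q'\pm\varepsilon}$ |

The indices follow by differentiation. In the upper tail, $\gamma(\tau)=1/\tau$ for the entropy and $\gamma(\tau)\sim a/\sqrt{2\tau}$ for the Wang transform.

In the intermediate row, $\gamma(\tau)=a/\ln\tau-a/\ln^2\tau$. This is eventually positive and decreasing, so $h$ is increasing and concave near zero, and it can be continued as a constant. This row shows that the finite thresholds are dense in $[1,\infty)$.

The Wang transform and the right-tail deviation both have infinite slope at zero, so both weight very rare outcomes without bound. The first admits an approximation scheme. Under ETH, the second admits no constant factor.

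## 5. Summary and outlook

We have determined how well the pseudo-mean and Dinkelbach approach extends to rank-dependent Sharpe ratios. For computable concave distortions whose tail indices $\theta<1$ and $\beta$ exist, standard MDPs come arbitrarily close to the factor $e^{\beta/q}$ and to the exponent $\theta/q$. Under ETH, no polynomial-time method does better. The thresholds depend only on the order $q$ and on how the risk measure treats vanishing probabilities.

The results have three limitations. First, the constant $C_\varepsilon$ is very large, so Algorithm 1 establishes what is attainable and is not yet a practical procedure. Second, the hard instances have rewards whose magnitudes differ exponentially in $n$, and they have many more states than reward values. The lower bound does not apply to MDPs with small integer rewards. Third, we do not classify distortions whose tail indices oscillate or have $\theta=1$.

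It remains open whether the lower bounds follow from $\mathrm P\ne\mathrm{NP}$ alone. It would also be useful to find the thresholds when the numerator is rank-dependent as well, as in generalized Rachev ratios.

## References

Baier, C., J. Piribauer, M. Starke. 2024. Risk-averse optimization of total rewards in Markovian models using deviation measures. arXiv:2407.06887.

Bäuerle, N., A. Glauner. 2021. Minimizing spectral risk measures applied to Markov decision processes. *Mathematical Methods of Operations Research* 94, 35–69.

Brihaye, T., K. Chatterjee, S. Mohr, M. Weininger. 2025. Risk-aware Markov decision processes using cumulative prospect theory. arXiv:2505.09514.

Chakrabarty, D., C. Swamy. 2019. Approximation algorithms for minimum norm and ordered optimization problems. *Proceedings of the 51st ACM Symposium on Theory of Computing*.

Dinkelbach, W. 1967. On nonlinear fractional programming. *Management Science* 13, 492–498.

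Dinur, I. 2007. The PCP theorem by gap amplification. *Journal of the ACM* 54(3), Article 12.

Goyal, V., R. Ravi. 2013. An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. *Operations Research Letters* 41, 191–196.

Guruswami, V., C. Umans, S. Vadhan. 2009. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM* 56(4), Article 20.

Huang, Y., L. C. M. Kallenberg. 1994. On finding optimal policies for Markov decision chains: A unifying framework for mean-variance-tradeoffs. *Mathematics of Operations Research* 19, 434–448.

Impagliazzo, R., R. Paturi, F. Zane. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 512–530.

Karthik C. S., B. Laekhanukit, P. Manurangsi. 2019. On the parameterized complexity of approximating dominating set. *Journal of the ACM* 66(5), Article 33.

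Keating, C., W. F. Shadwick. 2002. A universal performance measure. *Journal of Performance Measurement* 6(3), 59–84.

Lorentz, G. G. 1961. Relations between function spaces. *Proceedings of the American Mathematical Society* 12, 127–132.

Ma, S., G. Liu, L. Xia. 2025. Sharpe ratio optimization in Markov decision processes. arXiv:2509.00793.

Mannor, S., J. N. Tsitsiklis. 2011. Mean-variance optimization in Markov decision processes. arXiv:1104.5601.

Mirzanejad, I., N. Bourdache, A.-I. Mouaddib. 2026. Long-term sequential decision making under risk. arXiv:2607.19914.

Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Rockafellar, R. T., S. Uryasev, M. Zabarankin. 2006. Generalized deviations in risk analysis. *Finance and Stochastics* 10, 51–74.

Shalit, H., S. Yitzhaki. 1984. Mean-Gini, portfolio theory, and the pricing of risky assets. *Journal of Finance* 39, 1449–1468.

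Sharpe, W. F. 1966. Mutual fund performance. *Journal of Business* 39, 119–138.

Sobel, M. J. 1985. Maximal mean/standard deviation ratio in an undiscounted MDP. *Operations Research Letters* 4, 157–159.

Sortino, F. A., L. N. Price. 1994. Performance measurement in a downside risk framework. *Journal of Investing* 3(3), 59–64.

Wang, S. 1998. An actuarial index of the right-tail risk. *North American Actuarial Journal* 2(2), 88–101.

Wang, S. 2000. A class of distortion operators for pricing financial and insurance risks. *Journal of Risk and Insurance* 67, 15–36.

Xia, L. 2016. Optimization of Markov decision processes under the variance criterion. *Automatica* 73, 269–278.

Xia, L. 2026. Omega ratio optimization in Markov decision processes. arXiv:2612.16322.

Xia, L., S. Ma. 2023. Global algorithms for mean-variance optimization in Markov decision processes. arXiv:2302.13710.

Zuckerman, D. 1996. On unapproximable versions of NP-complete problems. *SIAM Journal on Computing* 25, 1293–1304.
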